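# Beliefs About Equilibrium Play in Empirical Games: A Closed Form and the Exact Cost of a Heuristic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A designer who compares mechanisms must predict how each of them will be played. When payoffs come from noisy simulations, the prediction is uncertain for two reasons: the designer does not know which profiles are equilibria, and does not know which equilibrium the agents will reach. Maximizing expected welfare requires a single distribution over play that accounts for both.

Vorobeychik [2007, Section 10] proposed two such distributions. The first gives each profile a weight proportional to the posterior probability that it is an equilibrium. These probabilities are one-dimensional integrals, so this belief is easy to use, but it is only a heuristic. The second draws a game from the posterior and then draws one of its equilibria uniformly. This belief is properly Bayesian, but its value at one profile depends on the whole game. That paper leaves two questions open. Can the second belief be written in terms of the equilibrium probabilities of single profiles? And how much does a designer lose by using the first belief in its place?

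For a general random set of solutions both answers are discouraging. The marginals of a random set do not determine its law, and the first belief can be dominated by rare games with many solutions. The earlier work I know of does not settle either question. Statistical analyses of empirical games bound all payoffs uniformly and do not assign probabilities to play [Areyan Viqueira et al., 2019, Cousins et al., 2022]. Picheny et al. [2019] use equilibrium probabilities to guide simulation. The classical theory of random games counts equilibria when payoffs are identically distributed across profiles [Goldberg et al., 1968, Dresher, 1970, Rinott and Scarsini, 2000], a case in which both beliefs are uniform by symmetry.

I answer both questions for pure Nash equilibria under independent posteriors, the setting in which they were posed. The results hold for any number of players and strategies, and for any posterior means and variances.

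- The single-profile probabilities determine the entire law of the equilibrium set. This yields a closed form for the Bayesian belief (Theorem 1).
- Given the heuristic probability of an event, I determine the best possible upper and lower bounds on its Bayesian probability (Theorem 4). The two never differ by more than $0.1331\ldots$, and this constant is exact.
- A designer who optimizes under the heuristic loses at most a fraction $1-2/e$ of the range of welfare. This constant is also exact (Theorem 6).
- As a multiplicative approximation the heuristic deteriorates linearly in the number of players. A simple correction is within a factor of $1.3$ of the Bayesian belief at every profile of every game (Proposition 3).

The starting point is that equilibrium events form an *extremal instance* of the Lovász local lemma [Shearer, 1985, Kolipaka and Szegedy, 2011], as do the sinks of a randomly oriented graph [Guo et al., 2019]. Once this is seen, the law of the equilibrium set is Shearer's formula. The main new work is the extremal problem solved in Theorem 4. Section 7 marks the limits of the theory: no universal bound survives for positively correlated payoffs, approximate equilibria, or mixed equilibria.

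## 2 Preliminaries

### 2.1 Notation

There are $m$ players with finite strategy sets $A_i$ and payoff functions $u_i$ on $A=A_1\times\cdots\times A_m$. A *line* is a set $\{(b,a_{-i}):b\in A_i\}$, indexed by a player $i$ and the strategies $a_{-i}$ of the others. Two distinct profiles are *neighbors* if they lie on a common line. I write $\Gamma[a]$ for the set consisting of $a$ and its neighbors, and $\Gamma[J]=\bigcup_{a\in J}\Gamma[a]$. A set of profiles is *independent* if it contains no two neighbors.

For $U\subseteq A$ and weights $w\in\mathbb R^A$, let

$$Z(U;w)=\sum_{J\subseteq U\text{ independent}}(-1)^{|J|}\prod_{a\in J}w_a .$$

I also use the function

$$g(z)=\int_0^1e^{-zt}\,dt=\frac{1-e^{-z}}{z}.$$

It is decreasing and log-convex, with $g(0)=1$. If $K$ is Poisson with mean $z$, then $E[1/(1+K)]=g(z)$. The *distance* between two distributions is the largest difference between the probabilities they give to an event.

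### 2.2 Empirical Games

Simulation data induce a posterior distribution over payoffs. Say that a line *chooses* the profile on it at which its player's payoff is highest. A profile is then a pure Nash equilibrium exactly when every line through it chooses it.

**Definition 1.** *A posterior is* regular *if ties within a line have probability zero and the choices of different lines are mutually independent.*

Any independent atomless payoffs give a regular posterior. This includes the normal posteriors of Vorobeychik [2007, Section 7.2]. Posteriors are assumed regular until Section 7.

Let $\mathcal N$ be the random set of pure equilibria and $N=|\mathcal N|$. Define

$$p_a=\Pr\{a\in\mathcal N\},\qquad p(U)=\sum_{a\in U}p_a,\qquad \lambda=p(A),\qquad \lambda_a=p(A\setminus\Gamma[a]).$$

I assume $\lambda>0$. For normal posteriors, $p_a$ is equation (4) of Vorobeychik [2007] with $\epsilon=0$.

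### 2.3 Symmetry

In a symmetric game, take profiles to be multisets of $m$ strategies, and let a line consist of the profiles that extend a given multiset of $m-1$ strategies. Each profile lies on at most $m$ lines, and it is an equilibrium when all of them choose it. Independent posteriors on the distinct entries of the symmetric payoff table again make the choices independent. The formulas and inequalities of Sections 4–6 therefore apply to symmetric games as well.

## 3 Mechanism Design Framework

**Definition 2.** *The* heuristic belief *$\beta_1$ and the* Bayesian belief *$\beta_2$ are*

$$\beta_1(a)=\frac{p_a}{\lambda},\qquad \beta_2(a)=E\left[\frac{\mathbf 1\{a\in\mathcal N\}}{N}\;\Big|\;N\ge1\right].$$

The conditioning is needed because a uniform equilibrium is undefined when there is none. It expresses the designer's premise that some pure equilibrium is played.

The designer selects $\theta$ from a finite set $\Theta$. Each $\theta$ has its own posterior, and so its own beliefs $\beta_j^\theta$. Given a welfare function $W(a,\theta)$, the value of $\theta$ under belief $j$ is

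$$W_j(\theta)=\sum_a\beta_j^\theta(a)W(a,\theta).$$

Let $\theta_j$ maximize $W_j$. The cost of the heuristic is the shortfall of $W_2(\theta_1)$ from $W_2(\theta_2)$.

## 4 A Closed Form for the Bayesian Belief

Neighbors cannot both be equilibria, and profiles that are not neighbors depend on disjoint sets of lines. These two facts fix the joint law.

**Theorem 1.** *For every independent set $J$,*

$$\Pr\{\mathcal N=J\}=Z(A\setminus\Gamma[J];p)\prod_{a\in J}p_a,$$

*and all other sets have probability zero. Moreover,*

$$\beta_2(a)=\frac{p_a}{1-Z(A;p)}\sum_{\substack{J\subseteq A\setminus\Gamma[a]\\ J\text{ independent}}}\frac{(-1)^{|J|}}{|J|+1}\prod_{b\in J}p_b. \tag{1}$$

Proofs not given in the text are in the Appendix.

The first formula covers every rule that selects an equilibrium on the basis of the set $\mathcal N$, including the pessimistic rule that selects the one with the lowest welfare. Two posteriors with the same numbers $p_a$ give the same prediction under any such rule.

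Formula (1) has exponentially many terms, and an efficient exact formula is unlikely to exist.

**Proposition 2.** *Computing $\beta_2(a)$ exactly from rational probabilities for the choices of the lines is #P-hard, even with two players.*

## 5 Comparing the Two Beliefs

### 5.1 Bounds on Single Profiles

When $a$ is an equilibrium, it competes with $\lambda_a$ other equilibria on average. This suggests a correction to the heuristic.

**Definition 3.** *The* corrected belief *$\beta_3$ is the distribution proportional to $p_a/(1+\lambda_a)$.*

Given $p$, it can be computed from the totals along the lines in $O(m|A|)$ operations. Let $\gamma=\max_{z\ge0}(1+z)g(z)=1.298\ldots$.

**Proposition 3.** *For every profile with $p_a>0$,*

$$\frac12\le\frac{\max\{1,\lambda\}}{1+\lambda}\le\frac{\beta_2(a)}{\beta_1(a)}\le\frac{m}{1-e^{-m}},\qquad\text{and}\qquad\frac1\gamma\le\frac{\beta_2(a)}{\beta_3(a)}\le\gamma .$$

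*For each $m\ge2$, the ratio $\beta_2(a)/\beta_1(a)$ can approach both $1/2$ and $m$.*

In particular, $\beta_1$ and $\beta_2$ are close in distance whenever the expected number of equilibria is either small or large.

### 5.2 Bounds on Arbitrary Events

For $0<x<1$, define

$$\Psi(x)=\max\left\{q\,g(z)\;:\;0<q\le1,\ z\ge0,\ \frac{q}{q+\ln(1/q)+z}=x\right\}.$$

This expression describes a particular situation. One profile is an equilibrium with probability $q$. Its neighbors supply a Poisson number of equilibria with mean $\ln(1/q)$, and it is an equilibrium exactly when they supply none. Unrelated profiles supply an independent Poisson number with mean $z$. The main theorem says that no game is more extreme than this.

**Theorem 4.** *Let $B\subseteq A$ and suppose that $x=\beta_1(B)\in(0,1)$. Then*

$$1-\Psi(1-x)\le\beta_2(B)\le\Psi(x).$$

*Both bounds are best possible for every $x$. Each is approached, with $\beta_1(B)\to x$, by two-strategy games whose payoffs have independent normal posteriors of equal variance.*

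Let

$$c^*=\max_{z\ge0}\left[g(z)-\frac1{1+z}\right]=0.1331\ldots$$

**Corollary 5.** *For every $B\subseteq A$ we have $|\beta_2(B)-\beta_1(B)|\le c^*$, and*

$$\beta_2(B)\le\Big(\frac3e-1\Big)+\Big(4-\frac8e\Big)\beta_1(B). \tag{2}$$

*If $\beta_1(B)=1/2$, then $1/e\le\beta_2(B)\le1-1/e$. The constants $c^*$, $1/e$ and $1-1/e$ are best possible already for two players.*

## 6 The Cost of the Heuristic to a Designer

**Theorem 6.** *Suppose that every $\theta\in\Theta$ induces an $m$-player game with a regular posterior.*

1. *If $W$ takes values in $[0,1]$, then $W_2(\theta_1)\ge W_2(\theta_2)-(1-2/e)$. The constant is best possible, even with two players and two mechanisms.*
2. *If $W\ge0$, then $W_2(\theta_1)\ge\frac{1-e^{-m}}{2m}W_2(\theta_2)$. For $m\ge2$, no factor above $1/(2m)$ can be guaranteed.*
3. *If $W\ge0$, then $W_2(\theta_3)\ge\gamma^{-2}W_2(\theta_2)$, where $\gamma^{-2}>0.59$.*

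For a bounded objective, then, the loss does not grow with the size of the game or of the design space. For an objective driven by rare outcomes of high value, the heuristic can lose a factor proportional to the number of players. The corrected belief removes that dependence.

## 7 Other Noise Models and Solution Classes

### 7.1 Correlated Payoffs

One simulation run usually reports the payoffs of all players, so the errors at a single profile may be correlated. The sign of this correlation decides whether a universal bound exists.

**Proposition 7.** *Let the vectors $(u_1(a),\ldots,u_m(a))$ be nondegenerate normal and independent across profiles.*

1. *If all correlations between different players are nonpositive, then $\beta_2(a)\ge\beta_1(a)/2$ for every $a$.*
2. *For each $\rho\in(0,1)$, the distance between $\beta_1$ and $\beta_2$ can approach $1$ when correlations in $[0,\rho]$ are allowed.*

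### 7.2 Approximate Equilibria

Now let $\mathcal N$ be the set of pure profiles at which no player can gain more than $\epsilon>0$ by deviating, and define the beliefs as before. The worst case depends on the number of strategies, but it remains independent of the number of players.

**Proposition 8.** *With independent payoffs and at most $k\ge2$ strategies per player, the distance between $\beta_1$ and $\beta_2$ is at most $1-1/(3\sqrt k)$. Its supremum is at least $1-2/\sqrt{k-1}$.*

### 7.3 Mixed Equilibria

**Proposition 9.** *Let $\mathcal N$ be the set of all mixed equilibria. There are two-player games with independent payoffs, and with $\mathcal N$ always finite, in which the distance between the two beliefs over mixed profiles approaches $1$.*

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

A line chooses only one profile, so $\Pr\{J\subseteq\mathcal N\}=0$ unless $J$ is independent. The profiles of an independent set lie on disjoint collections of lines, so for such a set $\Pr\{J\subseteq\mathcal N\}=\prod_{a\in J}p_a$. Expanding $\prod_{a\in U}(1-t\mathbf 1\{a\in\mathcal N\})$ gives

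$$E\big[(1-t)^{|\mathcal N\cap U|}\big]=Z(U;tp). \tag{3}$$

At $t=1$, this is the probability that $U$ contains no equilibrium.

For independent $J$, the event $J\subseteq\mathcal N$ excludes all neighbors of $J$. It is also independent of $\mathcal N\setminus\Gamma[J]$, which is determined by lines that miss $J$. This proves the first formula.

Taking $J=\{a\}$ and using $1/(1+n)=\int_0^1(1-t)^n\,dt$, we obtain

$$E\left[\frac{\mathbf 1\{a\in\mathcal N\}}{N}\right]=p_aI_a,\qquad I_a=E\left[\frac1{1+|\mathcal N\setminus\Gamma[a]|}\right]=\int_0^1Z(A\setminus\Gamma[a];tp)\,dt, \tag{4}$$

where $0/0=0$. Integrating term by term and dividing by $\Pr\{N\ge1\}=1-Z(A;p)$ gives (1). □

### A.2 Proof of Proposition 2

Take a bipartite graph whose sides are rows $1,\ldots,n$ and columns $1,\ldots,n$. Give each player an extra strategy $0$, and fix $0<x\le1/n$.

The best response to $0$ is $0$. The best response to any other strategy is each of its graph neighbors with probability $x$, and is $0$ otherwise. Then $p_{(0,0)}=1$, each edge has $p_a=x^2$, and all other profiles have $p_a=0$.

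If $M_r$ is the number of matchings of size $r$, then (1) gives

$$\beta_2(0,0)=\sum_{r=0}^n\frac{(-x^2)^rM_r}{r+1}.$$

Interpolation from $n+1$ values of $x$ recovers $M_n$, the number of perfect matchings. Computing this number is #P-hard [Valiant, 1979]. □

### A.3 Three Examples

In these examples each line has at most two possible choices. Its law is therefore a limit of laws induced by independent normal payoffs of variance one with suitable means. Both beliefs are continuous in the laws of the lines when $\lambda>0$. Hence every example can be approached by normal posteriors of equal variance.

**Example 1.** Two players have strategies $0,\ldots,n$. The column player's best response to row $j$ is column $j$. The row player's best response to column $0$ is row $0$. To column $j\ge1$ it is row $j$ with probability $r$, and row $0$ otherwise.

Thus $(0,0)$ is always an equilibrium, and each other $(j,j)$ is one independently with probability $r$.

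- With $r=z/n$, we have $\beta_1(0,0)=1/(1+z)$, and $\beta_2(0,0)\to g(z)$ as $n\to\infty$.
- With $n=1$, we have $\beta_2(1,1)/\beta_1(1,1)=(1+r)/2$, which tends to $1/2$ as $r\to0$.

**Example 2.** Let $A=\{0,1\}^m$, with unit vectors $e_i$. Every line chooses its profile with fewer ones, except that $\{0,e_i\}$ chooses $e_i$ with probability $r_i$.

The equilibria are the chosen $e_i$, or the origin alone if none is chosen. Hence $\beta_2(0)/\beta_1(0)=\lambda$, which tends to $m$ as all $r_i\to1$.

**Example 3.** There are $2n+1$ players with two strategies each. The last player's strategy selects one of two copies of Example 2 for the other players.

- In copy $0$, let $r_i=\mu/n$ for $i\le n$ and $r_i=0$ for $i>n$.
- In copy $1$, let $r_i=0$ for $i\le n$ and $r_i=z/n$ for $i>n$.

The last player's best response is $1$ if the others play some $e_i$ with $i>n$, and is $0$ otherwise.

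The numbers of equilibria of the forms $(e_i,0)$ and $(e_i,1)$ are independent binomial variables with means $\mu$ and $z$. The only other possible equilibrium is the origin, which is one exactly when the first number is zero. With $q=e^{-\mu}$, as $n\to\infty$,

$$\beta_1(0)\to\frac q{q+\mu+z},\qquad\beta_2(0)\to q\,g(z).$$

### A.4 Proof of Proposition 3

Splitting the independent sets according to whether they contain $a\in U$ gives, in any graph,

$$Z(U;w)=Z(U\setminus\{a\};w)-w_aZ(U\setminus\Gamma[a];w). \tag{5}$$

Call nonnegative weights *admissible* if $Z(U;w)>0$ for all $U$. By (3), the weights $tp$ are admissible for $0\le t<1$.

For admissible weights, (5) shows that $Z(U;w)$ is nonincreasing in $U$. Applying (5) again gives $Z(U;w)\le(1-w_a)Z(U\setminus\{a\};w)$. Therefore $Z(U;tp)\le e^{-tp(U)}$, and this extends to $t=1$ by continuity. Together with (4), Jensen's inequality and the union bound, this yields

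$$\frac1{1+\lambda_a}\le I_a\le g(\lambda_a),\qquad\lambda g(\lambda)\le\Pr\{N\ge1\}\le\min\{1,\lambda\}. \tag{6}$$

Now $\beta_2(a)/\beta_1(a)=\lambda I_a/\Pr\{N\ge1\}$. The lower bound follows from (6) and $\lambda_a\le\lambda$.

For the upper bound, each line contains at most one equilibrium, so $\lambda\le\lambda_a+m$. Log-convexity gives $g(\lambda)\ge g(\lambda_a+m)\ge g(\lambda_a)g(m)$. The ratio is therefore at most $1/g(m)=m/(1-e^{-m})$.

Finally, (6) gives $1\le(1+\lambda_a)I_a\le\gamma$. The unnormalized weights of $\beta_2$ and $\beta_3$ thus have a ratio in $[1,\gamma]$, and so do their sums. This proves the bound for $\beta_3$. The limits $1/2$ and $m$ come from Examples 1 and 2, where Example 1 is padded with players who have a single strategy. □

### A.5 Proof of Theorem 4

I need the following known monotonicity property [Shearer, 1985, Scott and Sokal, 2005]. Its proof is short, so I include it.

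**Claim.** *Let $w$ be admissible, and write $Z(U)=Z(U;w)$. Let $Z'$ be the corresponding function after some edges of the neighbor graph are deleted and $w$ is replaced by $w'$, where $0\le w'\le w$. Then $Z'(U)\ge Z(U)$ for every $U$.*

Put $R(U)=Z'(U)/Z(U)$, so that $R(\emptyset)=1$. I show by induction on $|U|$ that $R(U)\ge R(U\setminus\{a\})$ for $a\in U$. Let $\Gamma'[a]\subseteq\Gamma[a]$ be the new neighborhood. The induction hypothesis and the monotonicity of $Z$ in its set argument give

$$0<Z'(U\setminus\Gamma'[a])\le R(U\setminus\{a\})\,Z(U\setminus\Gamma'[a])\le R(U\setminus\{a\})\,Z(U\setminus\Gamma[a]).$$

Applying (5) in both graphs yields $Z'(U)\ge R(U\setminus\{a\})Z(U)$, which proves the Claim.

Now let $D=A\setminus B$, $\sigma=p(B)>0$ and $\nu=p(D)>0$. It suffices to prove the upper bound, since the lower bound is the upper bound applied to $D$.

**Step 1: a race between equilibria.** Give each profile an independent uniform arrival time in $[0,1]$. The earliest equilibrium is a uniform element of $\mathcal N$. Let $F_B(\tau)$ be the probability that it lies in $B$ and arrives by time $\tau$, and define $F_D(\tau)$ likewise. As in (3) and (4),

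$$F_B(\tau)=\int_0^\tau\sum_{a\in B}p_aZ(A\setminus\Gamma[a];tp)\,dt,\qquad F_B(\tau)+F_D(\tau)=1-Z(A;\tau p),$$

and

$$\beta_2(B)=\frac{F_B(1)}{F_B(1)+F_D(1)}.$$

**Step 2: making the arrivals in $D$ Poisson.** A passage from Bernoulli to Poisson variables is also used in contention resolution [Bruggmann and Zenklusen, 2022]. Here it takes the following form.

Delete all edges inside $D$. Give weight $tp_a$ to each $a\in B$ and weight $1-e^{-tp_b}\le tp_b$ to each $b\in D$. Write $Z'_t$ and $\Gamma'$ for the resulting function and neighborhoods, and note that $\Gamma'[a]=\Gamma[a]$ for $a\in B$.

For $t<1$, the Claim gives $Z'_t(U)\ge Z(U;tp)>0$. In particular, $Z'_t(U)$ is nonincreasing in $U$. Also $Z'_t(U)=e^{-tp(U)}$ for $U\subseteq D$.

For $a\in B$, let $\kappa_a=p(D\setminus\Gamma[a])\in[0,\nu]$, and set

$$h(t)=\sum_{a\in B}p_ae^{-\kappa_at}.$$

Since $Z(A\setminus\Gamma[a];tp)\le Z'_t(A\setminus\Gamma[a])\le Z'_t(D\setminus\Gamma[a])=e^{-\kappa_at}$, we have

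$$F_B(\tau)\le\int_0^\tau h(t)\,dt. \tag{7}$$

Next, replace $Z$ by $Z'$ in both identities of Step 1. This gives

$$\begin{aligned}F_D(\tau)&\ge1-Z'_\tau(A)-\int_0^\tau\sum_{a\in B}p_aZ'_t(A\setminus\Gamma[a])\,dt\\&=\int_0^\tau\sum_{b\in D}p_be^{-tp_b}Z'_t(A\setminus\Gamma'[b])\,dt.\end{aligned}$$

The equality follows by differentiating $Z'_t(A)$ in $t$ and using (5).

The set $A\setminus\Gamma'[b]$ is obtained from $D\setminus\{b\}$ by adding the profiles $a\in B\setminus\Gamma[b]$ one at a time. By (5) and monotonicity, adding $a$ lowers $Z'_t$ by at most

$$tp_a\,Z'_t\big((D\setminus\{b\})\setminus\Gamma[a]\big)=tp_ae^{-(\kappa_a-p_b)t}.$$

Consequently,

$$e^{-tp_b}Z'_t(A\setminus\Gamma'[b])\ge e^{-\nu t}-t\sum_{a\in B\setminus\Gamma[b]}p_ae^{-\kappa_at}.$$

Multiply by $p_b$ and sum over $b\in D$. Each $a\in B$ occurs with total weight $\kappa_a$, so the right side becomes $\nu e^{-\nu t}+th'(t)$. Integration by parts gives

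$$F_D(\tau)\ge1-e^{-\nu\tau}+\tau h(\tau)-\int_0^\tau h(t)\,dt. \tag{8}$$

Both (7) and (8) extend to $\tau=1$ by continuity.

**Step 3: reducing to one exponential.** The function $th(t)e^{\nu t}$ increases strictly from $0$. Let $\tau$ be the time at which it reaches $1$, or let $\tau=1$ if that time exceeds $1$.

Define $\kappa\in[0,\nu]$ by $h(\tau)=\sigma e^{-\kappa\tau}$. A positive combination of exponentials is log-convex, so $h(t)\le\sigma e^{-\kappa t}$ on $[0,\tau]$. Put

$$G(t)=\int_0^t\sigma e^{-\kappa s}\,ds,\qquad H(t)=1-e^{-\nu t}+\sigma te^{-\kappa t}.$$

Then (7) and (8) imply

$$F_B(\tau)\le G(\tau),\qquad F_D(\tau)\ge H(\tau)-G(\tau). \tag{9}$$

Let $\tau^*$ be the unique solution of $\sigma te^{(\nu-\kappa)t}=1$, so that $H(\tau^*)=1$. By the choice of $\tau$, either $\tau=\tau^*$ or $\tau=1<\tau^*$. I show that $\beta_2(B)\le G(\tau^*)$ in both cases.

If $\tau=\tau^*$, then (9) gives $\beta_2(D)\ge F_D(1)\ge F_D(\tau)\ge1-G(\tau^*)$.

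If $\tau=1<\tau^*$, then (9) gives $\beta_2(B)\le G(1)/H(1)$. (This is trivial when $H(1)\le G(1)$.) The ratio

$$\frac{H'(t)}{G'(t)}=\frac\nu\sigma e^{-(\nu-\kappa)t}+1-\kappa t$$

is nonincreasing. Since $G(0)=H(0)=0$ and $G'>0$, the ratio $H/G$ is nonincreasing too. Hence $G(1)/H(1)\le G(\tau^*)/H(\tau^*)=G(\tau^*)$.

**Step 4: identifying the parameters.** Set $q=\sigma\tau^*$ and $z=\kappa\tau^*$. The definition of $\tau^*$ says that $(\nu-\kappa)\tau^*=\ln(1/q)$, so $0<q\le1$. Moreover,

$$G(\tau^*)=q\,g(z),\qquad x=\frac\sigma{\sigma+\nu}=\frac q{q+\ln(1/q)+z}.$$

Thus $\beta_2(B)\le\Psi(x)$. Example 3 approaches every pair $(q,z)$, so the upper bound is best possible. Taking complements gives the same conclusion for the lower bound. □

### A.6 Proof of Corollary 5

If $\beta_1(B)\in\{0,1\}$, then $\beta_2(B)=\beta_1(B)$ and the bounds hold. For the remaining cases, I show that only $q=1$ matters.

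**Claim.** *If $c\ge1/10$ and $g(z)\le c+s/(1+z)$ for all $z\ge0$, then $\Psi(x)\le c+sx$.*

First observe that

$$e^y(6-4y+y^2)=\sum_{n\ge0}(n-2)(n-3)\frac{y^n}{n!}\ge6+2y\qquad(y\ge0).$$

This rearranges to $1-g(y)\le3y/(6+2y)$.

Write $q=e^{-\mu}$ and $d=q+\mu-1=\mu(1-g(\mu))\ge0$. Applying the last inequality at $d$ and at $\mu$ gives

$$1-g(d)\le\frac{3d}{6+2d}\le\frac{3\mu^2}{12+4\mu+2\mu^2}\le\frac{e^\mu-1}{10}.$$

The final step holds because, using $\mu^j\ge j\mu-(j-1)$,

$$(12+4\mu+2\mu^2)(e^\mu-1)\ge\mu\big(12+10\mu+6\mu^2+2\mu^3+\tfrac12\mu^4\big)\ge\mu\big(\tfrac12+30\mu\big).$$

Convexity of $g$ gives $g(z)\le g(z+d)+1-g(d)$. Therefore

$$q\,g(z)\le q\left[c+\frac s{1+z+d}+\frac{e^\mu-1}{10}\right]=qc+\frac{1-q}{10}+\frac{sq}{q+\mu+z}\le c+sx.$$

This proves the Claim.

Apply it with $s=1$ and $c=c^*$, noting that $c^*\ge g(1)-1/2>1/10$. By Theorem 4, $\beta_2(B)-\beta_1(B)\le c^*$. Taking complements gives the absolute value.

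For (2), take $c=3/e-1>1/10$ and $s=4-8/e$. The hypothesis of the Claim is that

$$f(z)=(1+z)(e^{-z}-1+cz)+sz$$

is nonnegative for $z\ge0$. Direct substitution gives $f(0)=f(1)=f'(1)=0$.

Since $f'''(z)=(2-z)e^{-z}$ has a single simple zero, $f$ has at most four real zeros counted with multiplicity. Their number is odd, because $f$ tends to $-\infty$ on the left and to $+\infty$ on the right. So the only zeros are a simple one at $0$ and a double one at $1$, and $f\ge0$ on $[0,\infty)$. This proves (2).

At $\beta_1(B)=1/2$, the right side of (2) equals $1-1/e$, and complements give the lower bound $1/e$. Example 1 approaches these values when $z=1$. It approaches $c^*$ when $z$ is the maximizer that defines $c^*$. □

### A.7 Proof of Theorem 6

Let $c=3/e-1$ and $s=4-8/e$. Apply (2) to the sets $\{a:W(a,\theta)>v\}$ and integrate over $v\in[0,1]$. Then do the same for $1-W$. For every $\theta$ this gives

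$$W_2(\theta)\le c+sW_1(\theta),\qquad1-W_2(\theta)\le c+s(1-W_1(\theta)).$$

Add the first inequality at $\theta_2$ to the second at $\theta_1$. Since $W_1(\theta_2)\le W_1(\theta_1)$,

$$W_2(\theta_2)-W_2(\theta_1)\le2c+s-1=1-2/e.$$

For sharpness, let two mechanisms both induce Example 1 with $r=z/n$ and $z>1$. Under the first, welfare is the indicator of $(0,0)$. Under the second, it is the indicator of the complement. The heuristic strictly prefers the second. As $n\to\infty$ and $z\downarrow1$, their Bayesian values tend to $1-1/e$ and $1/e$, respectively.

For parts 2 and 3, Proposition 3 gives

$$W_2(\theta_1)\ge\tfrac12W_1(\theta_1)\ge\tfrac12W_1(\theta_2)\ge\frac{1-e^{-m}}{2m}W_2(\theta_2),$$

$$W_2(\theta_3)\ge\gamma^{-1}W_3(\theta_3)\ge\gamma^{-1}W_3(\theta_2)\ge\gamma^{-2}W_2(\theta_2).$$

For the limit $1/(2m)$, take one mechanism with a profile at which $\beta_2/\beta_1$ is nearly $m$, and another with a profile at which it is nearly $1/2$. Put all welfare on these profiles. Scale it so that the heuristic values are $1$ and slightly more than $1$, respectively. □

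### A.8 Proof of Proposition 7

For part 1, I use a monotone coupling of the kind found in Barbour et al. [1992]. Fix $a$ and draw $u$ from the posterior. I construct $u'$ with the posterior law conditioned on $a\in\mathcal N$.

Draw $u'(a)$ from its conditional law, independently of $u$. Given $u'(a)$, the conditioning acts separately on each neighbor $c$ of $a$. If $c$ differs from $a$ in coordinate $i$, it requires that $u'_i(c)<u'_i(a)$. Couple by quantiles so that $u'_i(c)\le u_i(c)$, and for $j\ne i$ put

$$u'_j(c)=u_j(c)+\frac{\operatorname{Cov}(u_j(c),u_i(c))}{\operatorname{Var}u_i(c)}\big(u'_i(c)-u_i(c)\big)\ge u_j(c).$$

Normal regression residuals are independent of $u_i(c)$, so this has the required law. Leave all other profiles unchanged.

Let $b\ne a$ be an equilibrium of $u'$. It is not a neighbor of $a$, so its own payoffs are unchanged. Suppose that a deviation by player $j$ takes $b$ to a neighbor $c$ of $a$. Then $c$ differs from $a$ in a coordinate other than $j$, and so $u_j(c)\le u'_j(c)$. Hence $b$ is also an equilibrium of $u$.

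It follows that $E[1/N\mid a\in\mathcal N]\ge E[1/(1+N)]\ge1/(1+\lambda)$. Together with $\Pr\{N\ge1\}\le\min\{1,\lambda\}$, this gives $\beta_2(a)\ge\beta_1(a)/2$.

For part 2, take Example 3 with $\mu=0$, so that the origin is always an equilibrium. At the origin of copy $1$, give each player $i\in\{n+1,\ldots,2n\}$ the payoff $\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_i$, where $\xi$ and the $\xi_i$ are independent standard normal variables. Give that player the payoff $-v$ at $(e_i,1)$.

Let $K$ count the equilibria other than the origin, let $\Phi$ be the standard normal distribution function, and set $n=\lceil v/\Phi(-v)\rceil$. Then $EK\ge v$. On the other hand, as $v\to\infty$,

$$\Pr\{K\ge1\}\le\Phi(-\sqrt v)+n\,\Phi\left(-\frac{v-\sqrt v}{\sqrt{1-\rho}}\right)\to0,$$

because $\ln\Phi(-v)\sim-v^2/2$. Thus $\beta_1(0)\to0$ and $\beta_2(0)\to1$. Adding sufficiently small independent normal noise to the constant payoffs makes the posterior nondegenerate. □

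### A.9 Proof of Proposition 8

Let $X_a=\mathbf 1\{a\in\mathcal N\}$. Let $y_{a\ell}$ be the probability that $a$ is within $\epsilon$ of the best payoff on line $\ell$, so that $p_a=\prod_{\ell\ni a}y_{a\ell}$. Discard profiles with $p_a=0$.

Profiles that are not neighbors have independent indicators. For neighbors $a$ and $b$ on a line $\ell$, dropping the condition that $\ell$ imposes on $a$ gives

$$\operatorname{Cov}(X_a,X_b)\le p_ap_b(1/y_{a\ell}-1).$$

Charge each pair to a member with the larger value of $p$. The total charged to $a$ is at most

$$(k-1)p_a^2\sum_{\ell\ni a}(1/y_{a\ell}-1)\le(k-1)p_a^2(1/p_a-1)\le(k-1)p_a.$$

Hence $EN^2\le\lambda^2+2k\lambda$.

From now on condition on $N\ge1$. Let $\bar\lambda\ge1$ be the conditional mean of $N$, and put $Y=N/\bar\lambda$. Then $EY=1$ and $1\le V:=EY^2\le1+2k/\bar\lambda$. One minus the distance between the beliefs is

$$\sum_a\min\{\beta_1(a),\beta_2(a)\}\ge E\sum_aX_a\min\{1/\bar\lambda,1/N\}=E\min\{Y,1\}.$$

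If $\bar\lambda\le2\sqrt k$, this is at least $1/(2\sqrt k)$. Otherwise $V\le2\sqrt k$, and the inequality $\min\{Y,1\}\ge Y/V-Y^2/(4V^2)$ gives the bound $3/(4V)\ge1/(3\sqrt k)$.

For the lower bound on the supremum we may assume $k\ge3$. Take one player with $k-1$ strategies of payoff $0$. Give a further strategy a normal payoff that is negative with probability $\delta=1/\sqrt{k-1}$, and let its variance tend to infinity. The Bayesian belief in that strategy tends to $1-\delta$. The heuristic belief tends to $(1-\delta)/(1-\delta+\delta(k-1))\le\delta$. □

### A.10 Proof of Proposition 9

Two players have strategies $0,\ldots,k$. Each receives $1$ if they match and $0$ otherwise, with one exception. Independently for each $j\ge1$, with probability $1/2$ strategy $j$ is *spoiled*, which means that the row player receives $2$ at $(0,j)$.

If a spoiled column $j$ is played, then row $0$ is strictly better than row $j$. Row $j$ is then unused, so column $j$ is not a best response. Thus no equilibrium uses a spoiled column, and what remains is a pure coordination game. Its equilibria are the profiles in which both players mix uniformly over the same nonempty set $J$ of unspoiled strategies.

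The heuristic gives $J$ a weight proportional to $2^{-|J\setminus\{0\}|}$. Under $\beta_1$, therefore, $|J|/k\to1/3$ in probability as $k\to\infty$. Under $\beta_2$, the set $J$ is a uniform nonempty subset of the unspoiled strategies, so $|J|/k\to1/4$ in probability. The distance between the beliefs tends to $1$. □
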